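# A Universal Stepsize for Sampling-Controlled Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler routes a renewal stream of jobs at random to $K$ first-come-first-served processors and tunes the routing probabilities from measurements. Simha and Kurose showed that fixed-stepsize iteration with growing sample sizes minimizes the mean delay for *some* stepsize, given two hypotheses on the estimator and a system in which no processor can be overloaded.

We give a multiplicative variant that converges almost surely to the set of optimal policies for *every* stepsize $0<a\le 1/12$ and every initial policy. It needs only a finite mean interarrival time, finite service variances and total capacity above the arrival rate; one degenerate deterministic case is excluded. The proof rests on a distribution-free inequality for the marginal delay $f$ of a $GI/GI/1$ queue with service rate $\mu$ and routing probability $x$:
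$$x(1-x)f'\le 21\sqrt{\mu}\,f^{3/2}.$$
The exponent $3/2$ is optimal, and it determines which smooth multiplicative rules have a stepsize valid for all systems. When service times have a $p$-th moment, $2<p\le4$, and the optimum is nondegenerate, a suitable sampling schedule gives error at most $t^{-(1-2/p)+o(1)}$ after $t$ jobs. No procedure attains a better exponent in all such systems.

## 1. Introduction

Consider a scheduler that sends each job to processor $i$ with probability $x_i$ and knows none of the distributions involved. Simha and Kurose [1] proposed *sampling-controlled iteration* for minimizing the mean delay on line. The policy moves against the measured marginal delays with a fixed stepsize, and noise and bias are removed by measuring for longer at each step.

Their main result [1, Theorem 2] says that there is a stepsize for which the policies converge almost surely. It leaves three difficulties.

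1. The stepsize depends on the curvature of the unknown delay function, so the scheduler cannot tell whether its choice is small enough.
2. The estimator must be strongly consistent and satisfy a local uniformity condition (their A5 and A6). They were unable to verify A6 for any known estimator.
3. No processor may be capable of overload, and every probability is held above a fixed floor. The extension they outline for unknown capacities needs a safety margin smaller than the unknown slack at the optimum.

We remove all three. The main idea is to respond to the *inverse square root* of the marginal delay. This quantity falls continuously to zero as a queue saturates. We prove that its slope in the log-odds of the routing probability is bounded by an absolute constant, for all distributions and loads (Theorem 1). As a result, one explicit stepsize works in every system with finite service variances and enough total capacity, apart from one degenerate case (Theorem 2). We also determine which responses have this property (Theorem 3) and, under further moment and nondegeneracy conditions, the optimal convergence exponent (Theorem 4).

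Our update and estimator differ from those of [1]. Some change is unavoidable, since the additive update of [1] has no universal stepsize (Section 5.1). Our results concern the mean delay only.

Section 2 sets up the model, and Section 3 reviews earlier work. Section 4 gives the inequality, the scheme and its convergence. Section 5 treats sharpness, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem Definition

There are $K\ge2$ first-come-first-served processors, initially empty.

- *Arrivals.* The time $U_k\ge0$ from arrival $k$ to arrival $k+1$ has distribution $A$ and mean $1/\lambda$.
- *Service.* Job $k$ would need time $V_{ik}\ge0$ on processor $i$, with distribution $B_i$ and mean $1/\mu_i$. All these variables are independent.
- *Policy.* A policy is a probability vector $X=(x_1,\dots,x_K)$, applied to each job by an independent random choice. It is *feasible* if $\lambda x_i<\mu_i$ for all $i$.
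- *Measurements.* The scheduler sees arrival times, and learns a job's service time when the job departs.

We assume the following throughout.

**H1.** $0<\lambda<\infty$, $0<\mu_i<\infty$ and $EV_i^2<\infty$ for all $i$.

**H2.** $\lambda<\sum_i\mu_i$.

**H3.** No $B_i$ is a point mass equal to $A$.

A processor in use has finite mean delay only if $EV_i^2<\infty$, and H2 just says that a feasible policy exists. H3 excludes a deterministic queue that runs at full load without waiting.

Let $w_i(x)$ be the stationary mean waiting time at processor $i$ when it receives each job with probability $x$. It is infinite when $\lambda x\ge\mu_i$. The problem is to minimize
$$D(X)=\sum_{i=1}^K x_i\big(1/\mu_i+w_i(x_i)\big).$$
Write $\mathcal X^*$ for the set of minimizers and $D^*$ for the minimum.

Lemma 1 shows that $D(X)=\sum_i\int_0^{x_i}f_i$, where the *marginal delay* $f_i:[0,1]\to[1/\mu_i,\infty]$ is continuous and nondecreasing. If $P(V_i>U)>0$ for every $i$, then $D$ is strictly convex where finite and the optimum is unique.

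## 3. Approaches to Policy Optimization

### 3.1 Approaches based on a model

If a formula for $D$ is available, one can estimate its parameters and optimize it. Choudhury, Joshi, Wang and Shakkottai [2] do this for discrete-time queues with Bernoulli arrivals and geometric service, obtaining polylogarithmic regret. No such formula exists for general $A$ and $B_i$, although convexity under Bernoulli routing is known [3].

### 3.2 Direct stochastic approximation

Dupuis and Simha [4] developed sampling-controlled iteration using large deviation estimates. Pasupathy, Glynn, Ghosh and Hashemi [5] found which sampling rates are efficient for a given underlying recursion. Neither supplies a stepsize for a queueing system of unknown curvature.

Decreasing-stepsize methods for steady-state queues were analyzed by L'Ecuyer and Glynn [6]. Recent work on pricing and capacity sizing gives finite-time guarantees, which we do not provide. It assumes light tails and stability throughout the parameter set [7, 8], or a common Lyapunov function and a Lipschitz gradient [9]. The gradient-free method of [10] searches a finite set of actions supplied as feasible.

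### 3.3 Choice of stepsize

The dependence of the stepsize on the traffic is an old difficulty in routing. Bertsekas, Gafni and Gallager [11] address it by scaling with second derivatives. Fischer, Räcke and Vöcking [12] control multiplicative rerouting through a bound on the elasticity of the latencies. Antonakopoulos, Belmega and Mertikopoulos [13] treat singular latencies with a geometry adapted to the singularity and an adaptive stepsize. We know of no earlier result giving one constant stepsize for all renewal systems.

Several of our tools are borrowed:

- Transforming a gradient before stepping is the idea of dual space preconditioning [14].
- Our descent argument follows the relative smoothness analysis of mirror descent [15, 16].
- Estimating a rate derivative by deleting jobs is the phantom method of Brémaud and Vázquez-Abad [17].
- Taking a median of independent estimates is the device of Nemirovsky and Yudin [18].
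- Bounding a derivative by a power of the function is familiar from self-concordance [19] and percolation [20].

The new ingredients are the queueing inequality below and the universal stepsize it yields.

## 4. A Scheme with a Universal Stepsize

### 4.1 The curvature of the delay

**THEOREM 1.** *Under H1 and H3, for each processor and almost every $x\in(0,1)$ with $\lambda x<\mu_i$,*
$$x(1-x)f_i'(x)\le 21\sqrt{\mu_i}\,f_i(x)^{3/2}.\tag{1}$$
*No inequality $x(1-x)\mu_if_i'\le C(\mu_if_i)^\alpha$ with $\alpha<3/2$ holds for all such queues.*

PROOF: see the appendix.

Put $\bar\mu=\max_i\mu_i$ and define the *score*
$$u_i(x)=\big(\bar\mu f_i(x)\big)^{-1/2}\in[0,1].$$
It is continuous and nonincreasing, and it vanishes in overload. By (1) it is locally Lipschitz on all of $(0,1)$, including the saturation point, with
$$x(1-x)\,|u_i'(x)|\le 21/2\quad\text{a.e.}\tag{2}$$
For an $M/M/1$ queue, $u_i(x)=(\mu_i/\bar\mu)^{1/2}(1-\lambda x/\mu_i)^+$.

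### 4.2 The iteration

Choose positive integers $m_n\to\infty$, and set $r_n=2\lceil\log(n+1)\rceil+1$ and $\varepsilon_n=m_n^{-1/2}$. Iteration $n\ge1$ runs the policy $X^{(n)}$ and has three steps.

1. **Measure.** Divide the next $r_nm_n$ arrivals into $r_n$ blocks of $m_n$ consecutive jobs. Keep running $X^{(n)}$ until these jobs have all departed.

2. **Estimate.** For each block and processor $i$, replay the $M_i$ jobs sent to $i$ through an initially empty queue, using their recorded arrival and service times. Let $\hat b_i$ be their average service time, $T_i$ their total delay in the replay, and $T_i^{(j)}$ the total when job $j$ is deleted. Put
$$\hat f_i=\frac1{M_i}\sum_j\big(T_i-T_i^{(j)}\big),\qquad \hat u_i=\Big(\frac{\min_l\hat b_l}{\hat f_i}\Big)^{1/2}.$$
If some processor received no work in the block, set every $\hat u_i$ to zero. Let $\hat u_i^{(n)}$ be the median of $\hat u_i$ over the blocks.

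3. **Update.** From the next arrival on, use
$$x_i^{(n+1)}=(1-\varepsilon_{n+1})\frac{x_i^{(n)}\exp(a\hat u_i^{(n)})}{\sum_lx_l^{(n)}\exp(a\hat u_l^{(n)})}+\frac{\varepsilon_{n+1}}K.\tag{3}$$

Each iteration ends in finite time, even in overload, because service is first-come-first-served. The physical queues are never reset.

**THEOREM 2.** *Assume H1–H3. For every $a\in(0,1/12]$, every sequence $m_n\to\infty$ and every initial policy, feasible or not, the following hold almost surely.*

*(a) $\operatorname{dist}(X^{(n)},\mathcal X^*)\to0$ and $D(X^{(n)})\to D^*$. In particular, only finitely many iterates are infeasible.*

*(b) If the optimum is unique, the average delay actually experienced by the first $t$ jobs tends to $D^*$.*

PROOF: see the appendix.

The scheme has no parameter that depends on the system. The bound $1/12$ is independent of $K$, the load, the distributions and the unit of time. Consistency of the estimates along the iterates is proved rather than assumed. The optimum may leave some processors unused.

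## 5. Sharpness and Discussion

### 5.1 Which updates have a universal stepsize

The additive update of [1] has none, even with exact derivatives and no possibility of overload. Take two identical $M/G/1$ queues with $\lambda=1/2$ and $\mu=1$. Near the optimum the update is
$$x\mapsto x-\tfrac a2\big(f(x)-f(1-x)\big),$$
with derivative $1-af'(1/2)$ there. The Pollaczek–Khinchine formula gives $f'\ge\lambda EV^2$. So for any $a$, the optimum is repelling once $EV^2>4/a$.

For multiplicative updates there is an exact criterion. Let $\varphi$ be strictly decreasing and continuously differentiable on $[1,\infty)$, with limit $\varphi(\infty)$. Consider the noiseless iteration
$$x_i^{(n+1)}\propto x_i^{(n)}\exp\!\big(a\,\varphi(\bar\mu f_i(x_i^{(n)}))\big).\tag{4}$$
Call $a>0$ *universal* for $\varphi$ if (4) converges to $\mathcal X^*$ from every strictly positive policy in every system satisfying H1–H3. When $\varphi(\infty)=-\infty$, an infeasible iterate counts as a failure.

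**THEOREM 3.** *A universal stepsize exists if and only if*
$$C_\varphi:=\sup_{g\ge1}g^{3/2}|\varphi'(g)|<\infty.$$
*In that case every $a\le1/(24C_\varphi)$ is universal. Otherwise, for every $a>0$, the optimum is a repelling fixed point in some system of two identical $M/M/1$ queues. For $\varphi(g)=g^{-1/2}$, no $a>2$ is universal.*

PROOF: see the appendix.

In particular, the power rule $\varphi(g)=g^{-\theta}$ has a universal stepsize exactly when $\theta\ge1/2$.

### 5.2 The rate of convergence

**THEOREM 4.** *Let $2<p\le4$. In addition to H1–H3, assume that $EV_i^p<\infty$ and $P(V_i>U)>0$ for all $i$. Assume also that at the optimum $X^*$ every unused processor has $f_i(0)>\min_lf_l(x_l^*)$.*

*(a) With $0<a\le1/12$ and $m_n=\lceil e^{\sqrt n}\rceil$, the policy applied to job $t$ is almost surely within $t^{-(1-2/p)+o(1)}$ of $X^*$.*

*(b) If $\theta>1-2/p$, no procedure based on the first $t$ jobs has error $o(t^{-\theta})$ in probability in every such system.*

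PROOF: see the appendix.

The schedule in (a) does not use $p$. The strict inequality for unused processors also appears in the optimality conditions of [1].

## 6. Conclusions

The marginal delay of a Bernoulli-fed $GI/GI/1$ queue obeys a curvature bound that does not depend on its distributions. This gives a form of sampling-controlled iteration with one explicit stepsize, requiring no knowledge of the stability region and only finite service variances. For the noiseless square-root rule, the supremum of the universal stepsizes lies between $1/12$ and $2$. Its exact value remains open, as do extensions to other performance measures and to networks.

## Appendix

When a single processor is considered we drop its index and write $b=1/\mu$. Let $I_k$ be independent Bernoulli$(x)$ variables, and put
$$S_k=\sum_{j\le k}(I_jV_j-U_j),\qquad W_0=0,\qquad W_k=(W_{k-1}+I_kV_k-U_k)^+.$$
Then $W_k$ has the law of $\max_{0\le j\le k}S_j$. We write $W$ for a variable with the law of $\sup_jS_j$, so that $w=EW$. Generic variables such as $W,I,V,U$ in one expression are independent of each other and of the walk.

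We use these standard facts [21, 22].

- Spitzer's identity: $EW_m=\sum_{k\le m}c_k(x)$, where $c_k(x)=ES_k^+/k$.
- If $\lambda x<\mu$, then $w<\infty$, since $EV^2<\infty$. Otherwise $W=\infty$, since H3 rules out identically zero increments.
- If $\lambda x<\mu$, downward passage times have finite mean. The expected number of visits of $(S_k)$ to any interval of length $v$ is at most a constant times $1+v$.

We also use the elementary formula
$$\frac d{dx}E\chi=\sum_{j\le k}\big(E[\chi\mid I_j=1]-E[\chi\mid I_j=0]\big)=\frac{\operatorname{Cov}(\chi,\sum_{j\le k}I_j)}{x(1-x)}.\tag{5}$$
It holds for integrable functions $\chi$ of $I_1,\dots,I_k$ and of the $U$'s and $V$'s.

Define
$$\gamma_k(y)=P(S_k-U\le y<S_k-U+V),\qquad \gamma=\sum_{k\ge0}\gamma_k,$$
$$J(z)=E\min\{k\ge0:z+S_k\le0\}.$$
Let $V_e$ have density $\mu P(V>t)$ on $(0,\infty)$. Set $w'=\sum_kc_k'$, $w''=\sum_kc_k''$ and $f=b+w+xw'$.

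**LEMMA 1.** *The function $f:[0,1]\to[b,\infty]$ is continuous and nondecreasing, $f(0)=b$, and $x(b+w(x))=\int_0^xf$. On $[0,\min(1,\mu/\lambda))$ it is finite and locally absolutely continuous, with $f'=2w'+xw''\ge2E(V-U)^+$ a.e. On that interval,*
$$w'=\int_0^\infty\gamma(y)\,dy,\qquad w''=2\int_0^\infty\gamma(y)\gamma(-y)\,dy,\qquad \mu w'=EJ(W+V_e-U).\tag{6}$$

PROOF: By (5) and exchangeability, with $Z=S_{k-1}-U$,
$$c_k'=E[(Z+V)^+-Z^+]=\int_0^\infty\gamma_{k-1}.$$
In particular $c_1'=E(V-U)^+$. Applying (5) again, now with $Z=S_{k-2}-U-U'$,
$$c_k''=(k-1)\,E\operatorname{Leb}\{t\in[0,V):Z+t\le0<Z+t+V'\}.$$
For each of the $k-1$ pairs $j+l=k-2$, write $Z=Z_1+Z_2$, with independent terms distributed as $S_j-U$ and $S_l-U'$. Substituting $y=Z_1+t$ turns the expectation into $\int\gamma_j(y)\gamma_l(-y)\,dy$. Summation gives the first two formulas in (6).

Thus each $c_k$ is nonnegative, nondecreasing and convex. By convexity, $\sum c_k'$ is finite on $[0,\min(1,\mu/\lambda))$. By monotonicity it converges uniformly on compact subsets of that interval. Monotone convergence makes $f$ left-continuous on $(0,1]$, and $f=\infty$ when $\lambda x\ge\mu$. This proves continuity. The integral formula and absolute continuity follow from Tonelli's theorem.

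For the last formula, changing $I_j$ from $0$ to $1$ raises $W_m$, $m\ge j$, by
$$\Delta_{j,m}=\operatorname{Leb}\Big\{t\in[0,V_j]:W_{j-1}+t-U_j+\min_{j\le l\le m}(S_l-S_j)>0\Big\}.\tag{7}$$
Hence $\sum_{k\le m}c_k'=\sum_{j\le m}E\Delta_{j,m}$. Index the last sum by $r=m-j$ and let $m\to\infty$. The law of $W_{m-r-1}$ increases to that of $W$, and $J(z)=\sum_{r\ge0}P(z+\min_{l\le r}S_l>0)$. Monotone convergence gives $w'=E\int_0^VJ(W+t-U)\,dt$, as required. □

**PROOF OF THEOREM 1:** Fix $0<x<\min(1,\mu/\lambda)$. Put $\nu=\mu w'$ and $\eta=x\nu$, so that $\mu f\ge1+\eta$.

*Step 1: a bound on passage times.* The function $J$ is nondecreasing and vanishes on $(-\infty,0]$. It is subadditive by the strong Markov property. It therefore grows at most linearly, and all expectations below are finite. For $z>0$ it satisfies $J(z)=1+EJ(z+IV-U)$.

Let $Y=W+IV-U$, so that $Y^+$ has the law of $W$. For $z>0$,
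$$1=EJ(z+W)-EJ(z+Y)=E\big[J(z+Y^+)-J(z+Y)\big].$$
The integrand is nonnegative. Keeping only the event $I=0$ gives
$$1\ge(1-x)\big(J(z)-EJ(z+W-U)\big).$$
Taking $z=V_e$ and using (6) yields $EJ(V_e)\le\nu+1/(1-x)$.

Subadditivity gives $\int_0^vJ\ge vJ(v)/2$. Since $J$ is nondecreasing,
$$EJ(V_e)\ge\tfrac12\mu E[VJ(V)]\ge\tfrac12EJ(V).$$
Thus $EJ(V)\le2\nu+2/(1-x)$. Also
$$EJ(W)=EJ(Y)\le EJ(W-U)+xEJ(V)\le\nu+xEJ(V).$$
So $s:=EJ(W+IV)\le\nu+2xEJ(V)$, and
$$x(1-x)s\le(1-x)(1+4x)\eta+4x^2\le\tfrac{25}{16}\eta+4.\tag{8}$$

*Step 2: a bound on level crossings.* Say that step $k+1$ *crosses* $y$ if $S_k\le y<S_k+I_{k+1}V_{k+1}$. Let $N(y)$ be the expected number of such steps, and let $N=\sup_yN(y)$. The bound on visits to intervals shows that $N<\infty$. Moreover,
$$x\gamma(y)=EN(y+U)\le N.\tag{9}$$
No step crosses $y$ before the walk first enters $(-\infty,y]$. By the strong Markov property, $N=\sup_{y\ge0}N(y)$.

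Apply (5) to the indicator $\chi$ of $S_k+I_{k+1}V_{k+1}>y$, which is symmetric in the $k+1$ pairs $(I_j,V_j)$. The Cauchy–Schwarz inequality gives
$$(k+1)P(S_k\le y<S_k+V)\le\frac12\sqrt{\frac{k+1}{x(1-x)}}.$$
Multiply by $x/(k+1)$ and sum. The expected number of crossings of $y$ in the first $L$ steps is at most $\sqrt{xL/(1-x)}$.

The variable $M=\sup_{k\ge0}(S_k+I_{k+1}V_{k+1})$ has the law of $W+IV$. Let $M'$ be a copy independent of the walk, and let $\sigma=\min\{k\ge0:S_k\le-M'\}$. Then $E\sigma=s$. With $L=\lfloor6s\rfloor$, Markov's inequality gives $P(\sigma>L)\le1/6$.

Let $M''$ be the analogue of $M$ for the walk restarted at $\sigma$. It is an independent copy of $M'$, so $P(M''>M')\le1/2$. If $\sigma\le L$ and $M''\le M'$, then no step after the $L$-th crosses any level $y\ge0$. A crossing of $y\ge0$ after step $L$ therefore has probability at most $2/3$. After the first such crossing, the expected number of further crossings is at most $N$. Hence
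$$N\le\sqrt{\frac{6xs}{1-x}}+\frac23(1+N),\qquad\text{so}\qquad N\le2+3\sqrt{\frac{6xs}{1-x}}.\tag{10}$$

*Step 3: conclusion.* By (6) and (9), $xw''\le2Nw'$, so $x\mu f'\le2\eta(1+N)$ a.e. Using (10) and then (8),
$$x(1-x)\mu f'\le6\eta+6\sqrt6\,\eta\sqrt{x(1-x)s}\le6\eta+\frac{15\sqrt6}2\,\eta\sqrt{\eta+\frac{64}{25}}.$$
Now $\eta\le\frac2{3\sqrt3}(1+\eta)^{3/2}$ and $\eta^2(\eta+64/25)\le(1+\eta)^3$. Since $4/\sqrt3+15\sqrt6/2<21$, the right side is at most $21(\mu f)^{3/2}$. This is (1).

For an $M/M/1$ queue, $F:=\mu f=(1-\lambda x/\mu)^{-2}$, and
$$xF'=2F(\sqrt F-1).\tag{11}$$
Taking $x$ near $1/2$ and $\lambda x\uparrow\mu$ rules out any smaller exponent. □

Two further lemmas are needed for Theorem 2. The first concerns the estimates.

**LEMMA 2.** *Almost surely, $e_n:=\max_i|\hat u_i^{(n)}-u_i(x_i^{(n)})|\to0$.*

PROOF: Consider one block of $m$ arrivals and one processor. By (7),
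$$\sum_j\big(T-T^{(j)}\big)=\sum_{k\le m}I_kV_k+R_m,$$
where
$$R_m=\sum_{k\le m}I_k(W_{k-1}+Y_{k-1}),\qquad Y_l=\sum_{j\le l}I_j\Delta_{j,l}.$$
Since $\Delta_{j,l}$ does not involve $I_j$, we have $EY_l=x\sum_{k\le l}c_k'\uparrow xw'$.

Extend the inputs to a two-sided independent sequence. Let $Z_k^{(l)}$ be the $k$-th summand of $R_m$ recomputed from an empty queue $l$ arrivals before $k$. By (7) it increases with $l$, to a limit $Z_k^{(\infty)}$ with mean $x(f(x)-b)$. For $k>l$ the actual summand lies between the stationary ergodic sequences $Z_k^{(l)}$ and $Z_k^{(\infty)}$. The ergodic theorem, followed by $l\to\infty$, gives for fixed $x>0$
$$R_m/m\to x(f(x)-b)\quad\text{a.s.},\tag{12}$$
whether the limit is finite or infinite.

Now let $x=x(m)\to x_0$ with $mx\to\infty$. The number of jobs divided by $mx$ tends to $1$ in probability, and $\hat b\to b$ in probability.

- If $x_0>0$, generate the indicators for all $x$ from common uniform variables. Then $R_m$ is nondecreasing in $x$. So (12) and the continuity of $f$ give $R_m/m\to x_0(f(x_0)-b)$.
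- If $x_0=0$, then $ER_m/(mx)\le f(x)-b\to0$.

In both cases $\hat f\to f(x_0)$ in probability in $[0,\infty]$. By compactness and the continuity of $u_i$, for every $\delta>0$,
$$P\big(|\hat u_i-u_i(x_i)|>\delta\big)\to0$$
uniformly over policies with $\min_lx_l\ge m^{-1/2}/K$.

Let $t_n$ be the number of jobs that arrive before iteration $n$. It is a stopping time for the filtration generated by the interarrival, service and routing variables of the first $k$ jobs. Given the history up to $t_n$, the policy $X^{(n)}$ is fixed and the blocks are independent and identically distributed.

For large $n$, each block errs by more than $\delta$ with conditional probability at most $1/30$. The median does so only if more than half the blocks do. This has probability at most
$$2^{r_n}30^{-r_n/2}\le(n+1)^{-2}.\tag{13}$$
The Borel–Cantelli lemma completes the proof. □

The second lemma is deterministic. Let $\psi:[0,1]\to\mathbb R$ be strictly increasing with Lipschitz constant at most $1/12$. Put $h_i=\psi\circ u_i$ and
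$$Q_i(X)=\frac{x_ie^{h_i(x_i)}}{\sum_lx_le^{h_l(x_l)}},\qquad \Psi(X)=-\sum_i\int_0^{x_i}h_i,\qquad G=\Psi-\min\Psi.$$
The function $\Psi$ is convex and continuously differentiable on the whole simplex. Let $\kappa=1-\frac78e^{1/12}>0$, and write $\mathrm{KL}$ for relative entropy. For strictly positive $X$, define
$$\Lambda(X)=\min_{Z\in\operatorname{argmin}\Psi}\mathrm{KL}(Z\|X)+G(X)/\kappa.$$

**LEMMA 3.** *(a) $\operatorname{argmin}\Psi=\mathcal X^*$, and all $f_i(z_i)$ are finite for $Z\in\mathcal X^*$.*

*(b) $\Lambda(Q(X))\le\Lambda(X)-G(X)$.*

*(c) If strictly positive policies satisfy $x_i^{(n+1)}\ge e^{-\delta_n}Q_i(X^{(n)})$ for all $i$, with $0\le\delta_n\to0$, then $\operatorname{dist}(X^{(n)},\mathcal X^*)\to0$.*

PROOF: (a) A policy $Z$ minimizes $\Psi$ exactly when $h_i(z_i)$ is maximal for every $i$ with $z_i>0$. Equivalently,
$$f_i(z_i)=\min_lf_l(z_l)\quad\text{whenever }z_i>0.\tag{14}$$
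This minimum is finite. Indeed, by H2 some $l$ has $\lambda z_l<\mu_l$, and either $z_l<1$ or another coordinate is zero. So (14) makes every $f_i(z_i)$ finite, and convexity shows that $Z$ minimizes $D$.

Conversely, suppose $D(Z)<\infty$ and (14) fails at $i$. Moving a little probability from $i$ to a processor attaining the minimum lowers $D$.

(b) Let $X^+=Q(X)$, $d=X^+-X$, $z(t)=X+td$ and $q(t)=\sum_id_i^2/z_i(t)$. Since $\log(x_i^+/x_i)-h_i(x_i)$ does not depend on $i$,
$$\sum_ih_i(x_i)d_i=\sum_id_i\log\frac{x_i^+}{x_i}=\int_0^1q(t)\,dt\ge\mathrm{KL}(X\|X^+).$$

Fix $t$ and put $v_i=d_i/z_i$. Then $\sum_lz_lv_l=0$, so $v_i=\sum_{l\ne i}z_l(v_i-v_l)$. By Cauchy–Schwarz, $v_i^2\le(1-z_i)\sum_lz_l(v_i-v_l)^2$. Consequently
$$\sum_i\frac{d_i^2}{z_i(1-z_i)}\le\sum_{i,l}z_iz_l(v_i-v_l)^2=2q(t).$$
By (2), $x(1-x)|h_i'|\le7/8$. So the second derivative of $\Psi(z(t))$ is at most $\frac74q(t)$ a.e.

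All values of the $h_i$ lie in an interval of length $1/12$. Hence $|\log(x_i^+/x_i)|\le1/12$, and $\max q\le e^{1/12}\min q$. Taylor's formula gives
$$\Psi(X^+)-\Psi(X)\le-\int_0^1q+\frac74\int_0^1(1-t)q\le-\kappa\int_0^1q\le-\kappa\,\mathrm{KL}(X\|X^+).$$
For any minimizer $Z$ of $\Psi$, convexity gives
$$\mathrm{KL}(Z\|X^+)-\mathrm{KL}(Z\|X)=-\sum_ih_i(x_i)(z_i-x_i)+\mathrm{KL}(X\|X^+)\le-G(X)+\mathrm{KL}(X\|X^+).$$
Divide the first inequality by $\kappa$ and add the second to obtain (b).

(c) The hypothesis gives $\|X^{(n+1)}-Q(X^{(n)})\|_1\le2\delta_n$. It also gives $\mathrm{KL}(Z\|X^{(n+1)})\le\mathrm{KL}(Z\|Q(X^{(n)}))+\delta_n$. Since $\Psi$ is Lipschitz,
$$\Lambda(X^{(n+1)})\le\Lambda(X^{(n)})-G(X^{(n)})+O(\delta_n).$$
Fix $\epsilon>0$. There is $\delta\in(0,\epsilon)$ such that $G(X)<\delta$ implies $\Lambda(X)<\epsilon$. This follows from compactness, because $\mathrm{KL}(Z\|X)\to0$ as $X\to Z$.

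Eventually the error term is below $\delta/2$. From then on, $\Lambda$ falls by at least $\delta/2$ whenever it is at least $\epsilon$, and otherwise its next value is below $2\epsilon$. Thus $\limsup\Lambda(X^{(n)})\le2\epsilon$. Hence $G(X^{(n)})\to0$, and (c) follows by compactness. □

**PROOF OF THEOREM 2:** (a) Take $\psi(u)=au$. The iterates are strictly positive for $n\ge2$. For large $n$, (3) satisfies the hypothesis of Lemma 3(c) with
$$\delta_n=2ae_n-\log(1-\varepsilon_{n+1}).$$
This tends to zero almost surely by Lemma 2. The set $\mathcal X^*$ is compact and feasible, and $D$ is finite and continuous near it. This proves (a).

(b) Route each job by locating an independent uniform variable among consecutive intervals of lengths $x_1,\dots,x_K$. These intervals converge. Fix a small $\delta>0$. Eventually the interval of processor $i$ lies between two fixed intervals, whose lengths $x^-$ and $x^+$ are within $\delta$ of $x_i^*$, with $\lambda x^+<\mu_i$.

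From that time on, the workload at $i$ lies between those of two queues fed by the fixed intervals and started from the current workload. Each comparison queue has negative drift. It therefore coincides after finite time with the same queue started empty at time zero.

By the ergodic sandwich argument used for (12), the total delay per system arrival in the comparison queues converges to $x^\pm(1/\mu_i+w_i(x^\pm))$. Sum over $i$ and let $\delta\to0$ along a sequence. □

**PROOF OF THEOREM 3:** If $C_\varphi<\infty$, then $\psi(u)=a\varphi(u^{-2})$ is strictly increasing with Lipschitz constant at most $2aC_\varphi$. Lemma 3 applies with $\delta_n=0$ when $a\le1/(24C_\varphi)$.

For the converse, take two identical $M/M/1$ queues and use the coordinate $y=\log(x_1/x_2)$. The iteration is $y\mapsto-g(y)$, where $g$ is odd and continuous on a symmetric interval. This interval is the whole line if $\varphi(\infty)$ is finite, and the feasible range otherwise. By (11),
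$$g'(0)=2a|\varphi'(F)|F(\sqrt F-1)-1,$$
where $F=\mu f(1/2)$ can be any number above $1$.

If $C_\varphi=\infty$, some $F$ makes $g'(0)>1$, so the optimum is repelling. The same holds for the square-root rule with $a>2$, where $g'(0)=a(1-F^{-1/2})-1$.

Suppose $g'(0)>1$. If $g$ has a positive fixed point, the iteration has an orbit of period two. If it has none, then $g(y)>y$ for all positive $y$ in its domain, so $|y|$ increases along every nonzero orbit. In either case $a$ is not universal. □

**PROOF OF THEOREM 4:** (a) Put $\beta=1-2/p\le1/2$. We work on the event that $X^{(n)}\to X^*$ and $e_n\to0$. Note that $m_{n+1}/m_n\to1$.

*Unused processors.* If $x_i^*=0$, the strict inequality in the hypothesis gives $x_i^{(n+1)}\le\rho x_i^{(n)}+\varepsilon_{n+1}$ eventually, for some $\rho<1$. Hence $x_i^{(n)}=O(\varepsilon_n)=O(m_n^{-\beta})$. If only one processor is used, this bounds the whole error. Otherwise we need the next two steps.

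*Estimation error.* Consider a used processor, with $x$ in a small neighbourhood of $x_i^*$. Cut a block into cycles at the indices where $W_k=0$. A cycle has length distributed as $C=\min\{k\ge1:S_k\le0\}$ and work $H=\sum_{k\le C}I_kV_k$. Since $\Delta_{j,l}\le V_j$, its contribution to $\sum_kI_k(V_k+W_{k-1}+Y_{k-1})$ is at most $2CH$.

We use two results from [22, Chapters 1 and 3]. The downward passage time of a walk with negative drift has a finite $p$-th moment if the positive part of its increment does. A stopped sum of independent identically distributed variables has a finite $p$-th moment if the summands and the stopping time do. Both $C$ and $H$ increase with $x$ under the common coupling, so their $p$-th moments are bounded on the neighbourhood.

Subtract $xf(x)$ from each summand. By (12), the cycle sums are then centred. They are independent, with uniformly bounded moments of order $q=p/2\in(1,2]$. For such variables $E|\sum_{j\le m}\xi_j|^q\le2\sum_{j\le m}E|\xi_j|^q$ [23]. With Doob's inequality, the largest of the first $m$ partial sums is $O_P(m^{2/p})$. A union bound gives the same order for the incomplete cycle.

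It follows that $\hat f_i-f_i(x)=O_P(m^{-\beta})$ and $\hat b_i-1/\mu_i=O_P(m^{-1/2})$, uniformly on the neighbourhood. Every unused processor is strictly slower than every used one. So, with probability tending to one, $\min_l\hat b_l$ is attained at a used processor.

There is therefore a constant $c$ such that a used processor's block score errs by more than $cm^{-\beta}$ with probability at most $1/30$, for large $m$ and policies near $X^*$ that respect the floor. By (13), the medians err by $O(m_n^{-\beta})$ almost surely.

*Contraction.* Let $\tilde X^{(n)}$ be the renormalized vector of used coordinates. Define $Q$, $G$ and $\Lambda$ on these coordinates with the same $h_i$. The proof of Lemma 3(b) is unchanged, and
$$\tilde X^{(n+1)}=Q(\tilde X^{(n)})+O(m_n^{-\beta}).$$
By (2) and $f_i'\ge2E(V_i-U)^+>0$, each $-h_i'$ is bounded above and away from zero near $x_i^*$. So near the optimum $Q$ is Lipschitz, and both $G$ and $\Lambda$ are comparable to the squared distance from the optimum.

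Lemma 3(b) now shows that $\Lambda$ contracts geometrically there. Hence some fixed iterate $Q^k$ halves the distance to the optimum, and
$$|\tilde X^{(n+k)}-X^*|\le\tfrac12|\tilde X^{(n)}-X^*|+O(m_n^{-\beta}).$$
This gives $|X^{(n)}-X^*|=O(m_n^{-\beta})$.

*Counting jobs.* The last measured job of iteration $n$ has index $k=t_n+r_nm_n$. Eventually each queue is dominated by a fixed stable queue, as in the proof of Theorem 2(b). The cycle lengths of that queue have finite variance, so the cycle containing $k$ has length $o(\sqrt k)$ almost surely.

Hence $t_{n+1}\le k+\sqrt k$ eventually, and
$$\sqrt{t_{n+1}}\le\sqrt{t_n}+\sqrt{r_nm_n}+\tfrac12.$$
Thus $t_{n+1}=O(n^2r_nm_n)=m_n^{1+o(1)}$. A job $t$ routed by $X^{(n)}$ has $t\le t_{n+1}$, which proves (a).

(b) Take $K=2$, Poisson arrivals of rate $1/4$, and unit service times at processor 2. Integers $100\le n_1<n_2<\cdots$ will be chosen below. For $1\le k\le\infty$, obtain $B^{(k)}$ from the point mass at $1$ by moving mass $2^{-j}/n_j$ to $n_j^{1/p}$ for every $j<k$. These laws have mean in $[1,1.1]$ and $p$-th moment at most $2$. Use them at processor 1.

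For a service law with first two moments $b$ and $b_2$, the Pollaczek–Khinchine formula gives
$$f(x)=b+\frac{\lambda xb_2(2-\lambda xb)}{2(1-\lambda xb)^2}.$$
So $f_1'$ and $f_2'$ are bounded uniformly over these systems. Also $f_1(0)\le1.1<1.38<f_2(1)$ and $f_1(1)>f_2(0)$. Each system therefore has an interior optimum, with $x_1^*$ bounded away from zero, and satisfies the hypotheses of the theorem.

Passing from $B^{(k)}$ to $B^{(\infty)}$ raises $b$, and raises $b_2$ by at least $2^{-k-1}n_k^{-\beta}$. The optimum therefore moves by at least $c\,2^{-k}n_k^{-\beta}$, for an absolute constant $c>0$. The two laws of all the data on the first $n_k$ jobs differ in total variation by at most
$$n_k\sum_{j\ge k}2^{-j}/n_j\le2^{1-k}.$$

Suppose a procedure had error $o(t^{-\theta})$ in probability in every system, with $\theta>\beta$. The law $B^{(k)}$ depends only on $n_1,\dots,n_{k-1}$. So we can choose $n_k$ inductively to satisfy two conditions:

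- $c\,2^{-k}n_k^{-\beta}\ge2n_k^{-\theta}$;
- under $B^{(k)}$, the error after $n_k$ jobs is at most $n_k^{-\theta}$ with probability at least $1-2^{-k}$.

Under $B^{(\infty)}$, the error after $n_k$ jobs is then at least $n_k^{-\theta}$ with probability at least $1-3\cdot2^{-k}$. This is a contradiction. □
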